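# The asymptotic Cramér-Rao bound without a prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gill and Levit used the van Trees inequality to show that the limit law of a regular estimator has variance at least the inverse Fisher information. We obtain this under their conditions (densities absolutely continuous in the parameter, information continuous at the point considered) from the ordinary Cramér-Rao inequality for one bounded statistic on one interval. No prior, integration by parts or recentring is involved. The same inequality gives their local minimax theorem for estimating a distribution function in a rich enough class. We also prove their multivariate van Trees inequality by integrating a square, under an integrability condition which they use tacitly and without which the inequality can fail.

**Résumé.** Sous les hypothèses de Gill et Levit, nous déduisons leur borne pour la variance limite d'un estimateur régulier de l'inégalité de Cramér-Rao usuelle, sans loi a priori. La même méthode donne leur théorème minimax pour une classe assez riche de fonctions de répartition. Nous démontrons aussi leur inégalité multivariée, sous une condition d'intégrabilité qu'on ne peut pas omettre.

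**Key words:** information bound, regular estimator, van Trees inequality, local asymptotic minimax risk.

## 1. Introduction

The Cramér-Rao inequality concerns the moments of an estimator at a fixed sample size, whereas efficiency concerns its limit law. Gill and Levit (1995) connected the two by elementary means. The leading result of their paper, which we take as its main theorem, says that the limit law of a regular estimator has variance at least the inverse information.

Their proof is the simplest we know of. It first establishes the inequality of van Trees (1968) by partial integration. It then rescales a smooth prior to a window of half-width $H/\sqrt n$, truncates the estimator to that window, and lets $n$ and $H$ grow. This bounds the mean square of the limit law, and a last step recentres the estimator to reach the variance. Other routes use the asymptotics of likelihood ratios (Bahadur, 1964, for normal limits; Hájek, 1970) or a spread inequality with a weight function (Klaassen, 1989).

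We show that the Bayesian part of the argument can be left out. Clip the normalized estimator and apply the Cramér-Rao inequality between $\theta_0$ and $\theta_0+n^{-1/2}$. Regularity determines how far the mean moves, and clipping cannot increase a variance. These two observations prove the theorem (Section 3).

Two other results of Gill and Levit might be called their main theorem, so we prove them too. Their Theorem 4, on distribution functions, follows from the same one-dimensional inequality, with no multivariate inequality at all (Section 5). For their Theorem 1, the multivariate van Trees inequality, the saving is smaller (Section 4). We keep van Trees' partial integration, but need no quoted theorem on scores, no factorization of the weight matrix and no smoothness of the boundary. That theorem is false as literally stated, so we give a counterexample and make the missing integrability condition explicit.

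The tools are classical. Integrating the Cramér-Rao inequality for biased estimators goes back to Hodges and Lehmann (1951). Chernoff (1956), crediting Stein and Rubin, combined it with truncation to bound a local maximum risk; see also Brown (1992). These are the closest precedents known to us, though we have not seen the argument of Section 3 in print. The divergence notation and the change of weights in Section 4 have antecedents in Tsang (2020) and Young (2026). Gassiat and Stoltz (2024) treat the unweighted van Trees inequality under quadratic mean differentiability.

## 2. An integrated Cramér-Rao inequality

Throughout, $f(x,\theta)$ is a jointly measurable family of probability densities with respect to a $\sigma$-finite measure $\mu$. The symbols $\mathrm E_\theta$ and $\mathrm{Var}_\theta$ refer to $n$ independent observations, with joint density $f_n$.

In this section $\theta\in[a,b]$, and $f(x,\cdot)$ is absolutely continuous for almost all $x$. Let $S=f'/f$ be the score, taken as zero where $f=0$. The derivative of a nonnegative function vanishes almost everywhere on its zero set. Hence $f'=fS$ and $f_n'=f_nS_n$ almost everywhere, where $S_n$ is the sum of the $n$ scores. Put $\mathcal I(\theta)=\mathrm E_\theta S^2$, and suppose that $\mathcal I$ is integrable on $[a,b]$.

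Let $U$ be a bounded statistic. Since $\mathrm E_\theta|S_n|\le n\,\mathcal I(\theta)^{1/2}$, Fubini's theorem gives

$$\mathrm E_vU-\mathrm E_uU=\int_u^v \mathrm E_\theta(US_n)\,\mathrm d\theta,\qquad a\le u<v\le b. \tag{1}$$

The case $n=1$, $U=1$ shows that $\mathrm E_\theta S=0$ for almost all $\theta$. For such $\theta$ the integrand in (1) is a covariance, and $\mathrm{Var}_\theta S_n=n\mathcal I(\theta)$. By the Cauchy-Schwarz inequality,

$$(\mathrm E_bU-\mathrm E_aU)^2\;\le\; n\int_a^b\mathrm{Var}_\theta U\,\mathrm d\theta\,\int_a^b\mathcal I(\theta)\,\mathrm d\theta. \tag{2}$$

## 3. The bound for regular estimators

Let $T_n$ estimate a real function $\psi(\theta)$, for instance $\theta$ itself, and write $\theta_{n,h}=\theta_0+h/\sqrt n$.

**Assumptions:**

1) For almost all $x$, $f(x,\cdot)$ is absolutely continuous on a fixed interval $[\theta_0,\theta_0+\delta]$.

2) At $\theta_0$, $\mathcal I$ is finite and continuous, and $\psi$ is differentiable.

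3) For each $h\in[0,1]$, $\sqrt n\,(T_n-\psi(\theta_{n,h}))$ converges in distribution under $\theta_{n,h}$ to a random variable $Z$ whose law does not depend on $h$.

Assumption 3) is Hájek regularity, which Gill and Levit require for all real $h$. Nothing is assumed about the moments of $T_n$.

**Theorem 1.** (asymptotic information bound). *Under 1)–3), either $Z$ has no finite variance or*

$$\psi'(\theta_0)^2\le \mathcal I(\theta_0)\,\mathrm{Var}\,Z .$$

**Proof.** Suppose that $\mathrm{Var}\,Z<\infty$, and put $d=\psi'(\theta_0)$. Let $\varphi(z)=\max(-L,\min(z,L))$ and

$$U_n=\varphi\big(\sqrt n\,(T_n-\psi(\theta_0))\big).$$

For large $n$, (2) applies on $[\theta_{n,0},\theta_{n,1}]$ and reads

$$\big(\mathrm E_{\theta_{n,1}}U_n-\mathrm E_{\theta_{n,0}}U_n\big)^2\le\int_0^1\mathrm{Var}_{\theta_{n,h}}U_n\,\mathrm dh\,\int_0^1\mathcal I(\theta_{n,h})\,\mathrm dh .$$

Under $\theta_{n,h}$, the uniformly bounded variables $U_n$ converge in distribution to $\varphi(Z+hd)$. Bounded convergence therefore gives

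$$\big(\mathrm E[\varphi(Z+d)-\varphi(Z)]\big)^2\le\mathcal I(\theta_0)\int_0^1\mathrm{Var}\,\varphi(Z+hd)\,\mathrm dh\le\mathcal I(\theta_0)\,\mathrm{Var}\,Z .$$

The last step holds because $\varphi$ is 1-Lipschitz, so that $\mathrm{Var}\,\varphi(W)\le \mathrm E(\varphi(W)-\varphi(\mathrm EW))^2\le\mathrm{Var}\,W$. As $L\to\infty$, the difference $\varphi(Z+d)-\varphi(Z)$ tends to $d$ and is bounded by $|d|$. The left hand side thus tends to $d^2$. □

The vector case follows as in Gill and Levit. Let $\psi$ have Jacobian $\psi'$ at $\theta_0$, and let the information matrix $\mathcal I_0$ be nonsingular. Suppose that 1)–3) hold along each line $\theta_0+\eta v$, with information $v^\top\mathcal I_0v$ at $\eta=0$ and a common limit $Z$. Applying the theorem to $c^\top T_n$ with $v=\mathcal I_0^{-1}\psi'^\top c$ gives

$$\mathrm{Var}(c^\top Z)\ge c^\top\psi'\mathcal I_0^{-1}\psi'^\top c\qquad\text{for every }c.$$

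## 4. The multivariate van Trees inequality

Now $\theta\in\Theta\subset\mathbb R^s$, and $\psi$ takes values in $\mathbb R^p$. Write $\partial_k=\partial/\partial\theta_k$, let $\psi'$ be the $p\times s$ Jacobian, and treat scores as column vectors. We are given a prior density $\lambda$, a $p\times p$ matrix function $B$ and a $p\times s$ matrix function $C$.

Following Gill and Levit, we call a function *nice* if its partial derivatives are measurable and, on almost every line parallel to a coordinate axis, it is absolutely continuous on the segments contained in $\Theta$. Integrals in $\theta$ extend over the interior of $\Theta$.

**Assumptions:**

4) $f(x,\cdot)$ is nice for almost all $x$, with jointly measurable partial derivatives. The information matrix $\mathcal I$ exists, and each $\mathcal I_{kk}^{1/2}$ is locally integrable.

5) $\lambda$ and the entries of $\psi$ and $C$ are nice. $B$ is measurable, symmetric and positive definite.

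6) $\Theta$ is compact, and $\lambda$ is positive in its interior and zero on its boundary.

7) $\lambda\,\mathrm{trace}(C\psi'^\top)$ is integrable. For almost every sample and all $i,k$, so are $\partial_k(\lambda C_{ik}f_n)$ and $\partial_k(\psi_i\lambda C_{ik}f_n)$.

Assumptions 4)–6) are those of Gill and Levit, without their smoothness condition on the boundary. The first part of 7) gives the bound a meaning. The second is already needed, for constant estimators, when their proof integrates by parts one coordinate at a time.

Assumption 7) is automatic when $\Theta$ is an interval. In any dimension it holds if $\psi$ and $\lambda C$ are bounded with integrable partial derivatives and each $\mathcal I_{kk}^{1/2}$ is integrable on $\Theta$.

For an estimator $T$, put $e=T-\psi(\theta)$ and $D_i=\sum_k\partial_k(\lambda C_{ik})$, and define

$$R=\int\mathrm E_\theta(e^\top B^{-1}e)\,\lambda\,\mathrm d\theta,\qquad N=\int\mathrm{trace}(C\psi'^\top)\,\lambda\,\mathrm d\theta,$$

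$$Q=n\int\mathrm{trace}(BC\mathcal IC^\top)\,\lambda\,\mathrm d\theta+\int \frac{D^\top BD}{\lambda}\,\mathrm d\theta .$$

**Theorem 2.** *Under 4)–7), if $Q>0$ then every estimator satisfies $R\ge N^2/Q$.*

**Proof.** We may suppose that $R$ and $Q$ are finite. The score is centred for the same reason as in Section 2. Indeed, on a closed box in the interior of $\Theta$, 4) lets us integrate $\partial_kf$ first over $\theta_k$ and then over $x$. This shows that $\mathrm E_\theta S_k$ integrates to zero over every such box, so it vanishes almost everywhere.

Absorb the prior into the weights by setting $V=\lambda C$ and $M=B/\lambda$, and let $y=D+VS_n$. Since $S_n$ has mean zero and covariance $n\mathcal I$,

$$R=\int \mathrm E_\theta(e^\top M^{-1}e)\,\mathrm d\theta,\qquad Q=\int\mathrm E_\theta(y^\top My)\,\mathrm d\theta .$$

The product rule gives $f_ne^\top y=f_n\,\mathrm{trace}(V\psi'^\top)+\mathrm{div}(f_nV^\top e)$. Expanding the nonnegative quantity $f_n(e-tMy)^\top M^{-1}(e-tMy)$, we find for every real $t$ that

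$$f_n\big[e^\top M^{-1}e-2t\,\mathrm{trace}(V\psi'^\top)+t^2y^\top My\big]\;\ge\;2t\,\mathrm{div}(f_nV^\top e). \tag{3}$$

For almost every fixed sample, the right hand side integrates to zero over $\theta$. To see this, note that its $k$th term is integrable by 7). A line in the $k$th direction meets the interior of $\Theta$ in countably many intervals, and $V$ vanishes at both ends of each.

Integrating (3) over $\theta$ and then over the sample therefore gives $R-2tN+t^2Q\ge0$. Take $t=N/Q$. □

**Example.** *Assumption 7) cannot be omitted.* Let $\Theta$ be the closed unit disc, $r=|\theta|$, $p=1$ and $B=1$, and let $f$ not depend on $\theta$. Take

$$\psi=r^2,\qquad\lambda=\tfrac2\pi(1-r^2),\qquad C=(1-r^2)\,\theta^\top/r^2,\quad C(0)=0 .$$

The function $C$ is smooth on every line missing the origin, so all the stated assumptions of Gill and Levit hold. Under $\lambda$, the variable $r^2$ has mean $1/3$ and variance $1/18$. Away from the origin, $D=-4\lambda$ and $C\psi'^\top=2(1-r^2)$. Hence $Q=16$, $N=4/3$ and $N^2/Q=1/9$. Yet the constant estimator $1/3$ has risk $1/18$. The two terms of $D$ are not separately integrable, and their pointwise sum misses a source at the origin. □

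## 5. Semiparametric models: estimating a distribution function

Let $\mathcal F$ be a class of distribution functions on $\mathbb R^s$, with the total variation topology, and let $\nu$ be a finite measure. For an estimator $F_n$ based on $n$ observations from $F$, put

$$R_n(F_n,F)=n\,\mathrm E_F\int(F_n-F)^2\,\mathrm d\nu,\qquad R_0(F)=\int F(1-F)\,\mathrm d\nu .$$

Fix a complete orthonormal system $\{\phi_i\}$ in $L^2(\nu)$, and let $g_i(y)=\int 1\{y\le x\}\phi_i(x)\,\nu(\mathrm dx)$, the order being coordinatewise. Then $|g_i|\le L=\nu(\mathbb R^s)^{1/2}$, and $\int g_i\,\mathrm dF=\int F\phi_i\,\mathrm d\nu$.

We use the richness condition of Gill and Levit, who take it from Levit (1978) and Millar (1979). The class $\mathcal F$ is *rich enough* if, for every $F_0\in\mathcal F$ and every $k$, there are functions $g_{ij}$, $i\le k$, with two properties. First, $g_{ij}\to g_i$ in $L^2(F_0)$ as $j\to\infty$. Second, for each $j$, the distributions

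$$\mathrm dF_c=\exp\Big(\sum_{i\le k}c_ig_{ij}-b(c)\Big)\,\mathrm dF_0$$

belong to $\mathcal F$ for all $c$ near $0\in\mathbb R^k$.

**Theorem 3.** *If $\mathcal F$ is rich enough and $F_0\in\mathcal F$, then, as the neighbourhood $W$ shrinks to $F_0$,*

$$\liminf_{n\to\infty}\;\inf_{F_n}\;\sup_{F\in W}R_n(F_n,F)\;\longrightarrow\;R_0(F_0).$$

**Proof.** The empirical distribution function has risk $R_0(F)$, which is continuous in $F$. This gives the upper bound.

For the lower bound, fix $W$ and any $\rho$ exceeding the left hand side. For infinitely many $n$, some $F_n$ has risk at most $\rho$ throughout $W$. We must show that $\rho\ge R_0(F_0)$.

Fix $k$ and $j$. By Scheffé's theorem, $F_c\in W$ on a neighbourhood of the cube $K=[0,\varepsilon]^k$ when $\varepsilon$ is small. Let $\psi_i(c)=\int g_i\,\mathrm dF_c$, and let $T_i$ be $\int F_n\phi_i\,\mathrm d\nu$ clipped to $[-L,L]$. Clipping does not increase the error, so Bessel's inequality gives

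$$n\sum_{i\le k}\mathrm E_c(T_i-\psi_i(c))^2\le\rho,\qquad c\in K. \tag{4}$$

In an exponential family, $\partial_i\psi_i=\mathrm{Cov}_c(g_i,g_{ij})$, the information for $c_i$ is $\mathrm{Var}_c\,g_{ij}$, and both are continuous in $c$. Let $d_i$ be the minimum of the former on $K$, and $v_i$ the maximum of the latter. Write $\sigma_i^2=\mathrm{Var}_{F_0}g_i$. We consider only the indices $i\le k$ with $\sigma_i>0$, and take $j$ large enough that their $v_i$ are positive.

By (4), each bias is at most $\sqrt{\rho/n}$ in absolute value. Along any segment crossing $K$ in the $i$th direction, the mean of $T_i$ therefore increases by at least $\varepsilon d_i-2\sqrt{\rho/n}$. Inequality (2) on that segment gives

$$\frac{\big(d_i-2\varepsilon^{-1}\sqrt{\rho/n}\,\big)_+^2}{v_i}\le\frac1\varepsilon\int_0^\varepsilon n\,\mathrm{Var}_cT_i\,\mathrm dc_i .$$

Average over the other coordinates and sum over $i$. By (4), the resulting right hand side is at most $\rho$. Letting $n\to\infty$, we obtain $\sum_i (d_i)_+^2/v_i\le\rho$.

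As $\varepsilon\to0$ and then $j\to\infty$, both $d_i$ and $v_i$ tend to $\sigma_i^2$, so $\sum_{i\le k}\sigma_i^2\le\rho$. Since $k$ is arbitrary, Parseval's identity yields

$$\rho\ge\sum_i\sigma_i^2=\mathrm E_{F_0}\int\big(1\{X\le x\}-F_0(x)\big)^2\nu(\mathrm dx)=R_0(F_0). \qquad\square$$

## 6. References

R. R. Bahadur (1964), On Fisher's bound for asymptotic variances, *Ann. Math. Statist.* **35**, 1545–1552.

L. D. Brown (1992), *An information inequality for the Bayes risk under truncated squared error loss*, preprint, Cornell University.

H. Chernoff (1956), Large-sample theory: parametric case, *Ann. Math. Statist.* **27**, 1–22.

E. Gassiat and G. Stoltz (2024), The van Trees inequality in the spirit of Hájek and Le Cam, *Statist. Sci.* **39**, 644–653.

R. D. Gill and B. Y. Levit (1995), Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli* **1**, 59–79.

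J. Hájek (1970), A characterization of limiting distributions of regular estimates, *Z. Wahrsch. verw. Gebiete* **14**, 323–330.

J. L. Hodges and E. L. Lehmann (1951), Some applications of the Cramér-Rao inequality, *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

C. A. J. Klaassen (1989), Estimators and spread, *Ann. Statist.* **17**, 859–867.

B. Y. Levit (1978), Infinite-dimensional informational inequalities, *Theor. Probab. Appl.* **23**, 371–377.

P. W. Millar (1979), Asymptotic minimax theorems for the sample distribution function, *Z. Wahrsch. verw. Gebiete* **48**, 233–252.

M. Tsang (2020), *Physics-inspired forms of the Bayesian Cramér-Rao bound*, arXiv:2007.04849.

H. L. van Trees (1968), *Detection, Estimation and Modulation Theory, Part 1*, Wiley, New York.

E. H. Young (2026), *The augmented van Trees inequality*, arXiv:2603.04686.
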